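# Analysis of the Low-Order Bits of Hebbian Couplings: The Exact Capacity for Identifying Random Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Digital Ising machines shorten their couplings by discarding low-order bits, and the theory of the Hopfield model treats the resulting error as noise. We ask what the discarded bits contain. We consider $p\sim\alpha N$ independent uniform patterns on $N\to\infty$ spins and reduce the integer Hebbian couplings modulo a fixed $Q$. For every $Q$, we find the loading rate below which the residues determine all patterns up to order and sign, with high probability, and above which they do not. With $q=Q/\gcd(Q,4)$, this rate is $0$ for $q\le2$, $2-2\log_32\approx0.738$ for $q=3$, and $\frac12\log_2q$ for $q\ge4$. Thus the three lowest bits suffice at no positive loading rate, whereas the four lowest suffice for every $\alpha<1$. The result is information-theoretic and does not give an efficient decoder.

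## 1. Introduction

A fully connected Ising machine holds one number for each pair of spins, so the word length of these numbers limits its size. Couplings that do not fit must be shortened, usually by keeping their leading bits.

The Hopfield model is a convenient test of this operation. Sasaki and Aonishi [1] computed its phase diagram under fixed-point discretization. They found that eight bits with a suitable range nearly restore the retrieval capacity $0.138$. Following Sompolinsky [2], they replaced the nonlinear part of each coupling by an independent Gaussian variable. A Hebbian coupling is an integer, however, and its discarded bits are an arithmetic function of the patterns. It is therefore natural to ask whether these bits remember the patterns, and how many bits this takes. The same question arises for a register that wraps around on overflow.

Recovery of binary patterns from real-valued matrices has been studied in several forms. Kueng and Tropp [3] gave an efficient algorithm under a condition that requires $p=O(\sqrt N)$. Odlyzko's theorem on the span of random sign vectors [4] gives uniqueness for $\alpha<1$, and Slawski *et al.* [5] used results of this type for matrix factorization. Camilli and Mézard [6] and Barbier *et al.* [7] treated Gaussian noise at extensive rank, mainly by mean-field methods. These works use real subspaces or spectra, which reduction modulo $Q$ destroys. We know of no earlier threshold for residues.

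In this paper, we prove that for independent uniform patterns and fixed $Q$ the threshold is

$$
\alpha_*(Q)=\begin{cases}0&(q\le2),\\ 2-2\log_32&(q=3),\\ \frac12\log_2q&(q\ge4),\end{cases}
\qquad q=\frac{Q}{\gcd(Q,4)}. \tag{1}
$$

The upper bound is a counting argument. The work lies in showing that it is attained, and that every pattern is then determined without error.

## 2. Model

The patterns $\xi^1,\dots,\xi^p$ are independent and uniform on $\{\pm1\}^N$. They are the columns of an $N\times p$ matrix $\Xi$, and $p/N\to\alpha\in(0,\infty)$. The integer Hebbian couplings and their residues are

$$
K_{ij}=\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu,\qquad \bar K=K\bmod Q .
$$

The diagonal $K_{ii}=p$ carries no information. For $Q=2^s$, the residue consists of the $s$ lowest bits.

We call $\Xi'\in\{\pm1\}^{N\times p}$ *compatible* with $\Xi$ if it has the same residues. We call it *equivalent* to $\Xi$ if it arises by permuting columns and changing their signs. Equivalent matrices are always compatible. The residues *determine the patterns* if every compatible matrix is equivalent to $\Xi$.

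In integer units, the $n$-bit rule of Ref. [1] with range $n_\sigma$ replaces $K_{ij}$ by a multiple of the step

$$
Q=\frac{n_\sigma\sqrt p}{2^{n-1}-1}. \tag{2}
$$

When this step is an integer, the discretization error is congruent to $K_{ij}$ modulo $Q$, whether or not the coupling saturates.

Logarithms and entropies are in base two, and $L=\log q$. We write "w.h.p." for "with probability tending to one". The constants $c,C>0$ may depend on $Q$ and $\alpha$. We use two elementary facts.

**(F1)** Let $v_1,\dots,v_k\in\mathbb Z_q^n$, and let $U$ be the subgroup generated by the values that occur at least $f$ times. For uniform $s\in\{0,1\}^k$, the sum $\sum_\mu s_\mu v_\mu$ takes each value with probability at most $1/|U|+\cos^f(\pi/q)$.

This follows by Fourier inversion. A fraction $1/|U|$ of the characters is trivial on $U$, and the others have coefficients of modulus at most $\cos^f(\pi/q)$.

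**(F2)** Let $q_0$ be a power of a prime $\ell$, and let $\Lambda\subset\mathbb Z_{q_0}^n$ be a subgroup whose reduction modulo $\ell$ has dimension $k$. Each coset of $\Lambda$ contains at most $2^k\le|\Lambda|^{1/\log q_0}$ points of $\{0,1\}^n$.

This is Odlyzko's observation [4]: modulo $\ell$, some $k$ coordinates determine the rest. Lifts of a basis generate a free subgroup of order $q_0^k$, which gives the second inequality. We also use the duality $|\Lambda||\Lambda^\perp|=q_0^n$.

## 3. Theory

### 3.1 Reduction to a Binary Gram Matrix

Write $\xi_i^\mu=1-2b_i^\mu$, and let $B$ be the 0/1 matrix with rows $b_i$. Then

$$
K_{ij}=p-2|b_i|-2|b_j|+4\langle b_i,b_j\rangle, \tag{3}
$$

$$
K_{ij}-K_{ik}-K_{jk}+p=4\langle b_i-b_k,b_j-b_k\rangle, \tag{4}
$$

where $|\cdot|$ counts nonzero entries. By Eq. (3), the matrix $Y=BB^T\bmod q$ and the row weights determine $\bar K$. By Eq. (4), $\bar K$ determines every $\langle b_i-b_k,b_j-b_k\rangle$ modulo $q$.

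For a uniform $M\times p$ binary matrix $B$, define

$$
F(M,p)=H(B\mid Y).
$$

Revealing the last row of $\Xi$ and changing column signs to make that row positive gives

$$
H(\Xi\mid\bar K)\le p+F(N-1,p). \tag{5}
$$

### 3.2 Entropy of the Compatible Patterns

In this subsection and the next, $q\ge3$. We compare the effects of adding spins and removing patterns. A cavity scheme in these two directions was used for another factorization problem in Ref. [8].

If $B_S$ consists of $h$ columns of $B$, the chain rule gives

$$
H(B_S\mid Y)=F(M,p)-F(M,p-h). \tag{6}
$$

If we append an independent uniform $r\times p$ binary matrix $X$, the enlarged Gram matrix contains $BX^T$. Hence

$$
F(M+r,p)\le F(M,p)+rp-H(BX^T\mid Y). \tag{7}
$$

All products in this subsection are taken modulo $q$. To bound the last term, we start with a variant of the leftover hash lemma [9].

**Lemma 1.** *Let $\mathcal A=\{0,1\}$, or let $q=3$ and $\mathcal A=\mathbb Z_3$. Let $v\in\mathcal A^k$ have any law, and let $s\in\{0,1\}^k$ be uniform and independent of $v$. Then, uniformly as $k\to\infty$,*

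$$
H(\langle v,s\rangle\mid s)\ge\frac{L\,H(v)}{k\log|\mathcal A|}-o(1).
$$

*Proof.* Let $\tilde v$ be an independent copy of $v$. By Jensen's inequality, the left side is at least

$$
\mathbb E\big[-\log\Pr(\langle\tilde v-v,s\rangle=0\mid v)\big].
$$

Call a point light if its Hamming ball of radius $2\sqrt k$ has mass at most $1/k$. The nonzero entries of $\tilde v-v$ are $\pm1$. Thus, for light $v$, (F1) bounds the inner probability by $1/q+o(1)$. The expectation is therefore at least $L\Pr(v\text{ is light})-o(1)$.

A maximal set of non-light points at mutual distances above $4\sqrt k$ has fewer than $k$ members. So there are $2^{o(k)}$ non-light points, and $H(v)\le\Pr(v\text{ is light})\,k\log|\mathcal A|+o(k)$. ∎

The next lemma splits $BX^T$ into one part that identifies the new rows and another that measures the old patterns.

Fix a nonzero $\gamma\in\{0,\pm1\}^t$. Take $k$ disjoint blocks of $t$ columns of $B$, multiply each block by $\gamma$, and collect the results in an $M\times k$ matrix $C_\gamma$. By symmetry, $H(C_\gamma\mid Y)$ does not depend on the choice of blocks. We use either $t=1$, $\gamma=1$, $\mathcal A=\{0,1\}$, or else $q=3$, $\mathcal A=\mathbb Z_3$.

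**Lemma 2.** *Let $A$ be a fixed matrix over $\mathbb Z_q$ with $r$ columns. Suppose that its kernel contains $d_1,\dots,d_m\in\{0,\pm1\}^r$ with $(d_j)_l=\delta_{jl}$ for $l\le m$. Fix $\varepsilon>0$ and $0<\theta<\varepsilon2^{-rt}/t$, and put $k=\lfloor\theta N\rfloor$ and $u=B(AX)^T$. Uniformly for $M\le N$ and $p\ge\varepsilon N$,*

$$
H(BX^T\mid Y)\ge H(u\mid B)+\frac{mL}{k\log|\mathcal A|}H(C_\gamma\mid Y)-o(N).
$$

*Proof.* Let $x_j$ be the rows of $X$. Since $u$ is a function of $BX^T$,

$$
H(BX^T\mid Y)\ge H(u\mid B)+\sum_{j=1}^mH(Bx_j\mid u,Bx_1,\dots,Bx_{j-1},Y).
$$

Fix $j$, and write $d_j\gamma^T=P^+-P^-$ in terms of its positive and negative parts. Cut $X$ into consecutive blocks of $t$ columns. W.h.p. at least $k$ blocks equal $P^+$ or $P^-$, and conditioning on this event costs $o(N)$.

Replace the first $k$ such blocks by $P^-$, and call the result $X^\circ$. Let $s\in\{0,1\}^k$ record which of them were $P^+$. Then $X^\circ$ determines their positions, and $s$ is uniform and independent of $(B,X^\circ)$. Forming $C_\gamma$ from these positions, we have

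$$
AX=AX^\circ,\qquad x_l=x_l^\circ\quad(l<j),\qquad Bx_j=Bx_j^\circ+C_\gamma s .
$$

Thus $\mathsf S=(u,Bx_1,\dots,Bx_{j-1},Bx_j^\circ)$ is a function of $(B,X^\circ)$, and it has entropy $O(N)$. The $j$th summand is at least $H(C_\gamma s\mid s,\mathsf S,X^\circ,Y)$. Apply Lemma 1 to each row of $C_\gamma$, conditioning also on the preceding rows. This gives the lower bound

$$
\frac{L}{k\log|\mathcal A|}H(C_\gamma\mid\mathsf S,X^\circ,Y)-o(N).
$$

Removing $\mathsf S$ from the conditioning changes this by $O(N/k)=O(1)$. Finally, $X^\circ$ is independent of $B$. ∎

**Lemma 3.** *For every $\varepsilon>0$ there are integers $r,t$ with the following property. Fix a sufficiently small $\theta>0$, and put $h=t\lfloor\theta N\rfloor$ and $\omega=r\alpha_*/h$. For large $N$, all $M\le N$, and $\varepsilon N\le p\le\alpha_*M$,*

$$
F(M+r,p)\le(1-\omega)F(M,p)+\omega F(M,p-h)+\varepsilon rN. \tag{8}
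$$

*Proof for $q\ge4$.* We first show that a uniform $z\in\{0,1,2,3\}^p$ satisfies

$$
H(Bz\mid B)\ge2p-o(N). \tag{9}
$$

The left side is at least $-\log\Pr(Bz=B\tilde z)$, where $\tilde z$ is an independent copy. Let $d$ be the greatest common divisor of $q$ and the values occurring at least $\sqrt N$ times in $z-\tilde z$. All but $O(\sqrt N)$ entries of $z-\tilde z$ are multiples of $d$. So a given $d$ occurs with probability at most $2^{o(N)}\pi_d^p$, where

$$
\pi_1=1,\qquad\pi_2=\tfrac12,\qquad\pi_3=\tfrac38,\qquad\pi_d=\tfrac14\quad(d\ge4).
$$

By (F1),

$$
\Pr(Bz=B\tilde z)\le2^{o(N)}\sum_{d\mid q}\pi_d^p\,(d/q)^M .
$$

Since $M\ge2p/L$, each term is at most $4^{-p}$ provided that $(4\pi_d)^{L/2}\le q/d$. This is immediate for $d=1$ and $d\ge4$. For $d=2$ it says $q\ge4$. For $d=3$ it holds because then $q\ge6$. This proves Eq. (9).

Take $t=1$ and $r=2m$. For $x',x''\in\mathbb Z_q^m$, define

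$$
A(x',x'')=x''+2x'-\langle\mathbf 1,x'\rangle\mathbf 1 .
$$

The rank-one term puts the vectors $d_j=(e_j,\mathbf 1-2e_j)$ in the kernel, as Lemma 2 requires. It costs little entropy. Indeed, $u$ and the single vector $B\sum_{j\le m}x_j$ determine all the vectors $B(x_{m+j}+2x_j)$. These are independent given $B$, and Eq. (9) applies to each. Hence

$$
H(u\mid B)\ge rp-NL-o(N).
$$

Since $mL=r\alpha_*$, Lemma 2 and Eqs. (6) and (7) give Eq. (8) once $r>L/\varepsilon$.

*Proof for $q=3$.* Here $\alpha_*=2-2/L<1$. By (F2), $B$ has full column rank except with probability at most $p2^{p-M}=o(1)$.

Put $a=\lceil r/L\rceil$ and $m=r-a$, and take $A=(A_0,I_a)$. Its kernel contains $d_j=(e_j,-A_0e_j)$, whose entries we read as $0,\pm1$. For uniform $A_0$, two distinct binary vectors have the same image with probability at most $3^{-a}\le2^{-r}$. So some $A_0$ gives $H(Ax)\ge r-1$ for uniform binary $x$. For this choice,

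$$
H(u\mid B)\ge(r-1)p-o(N).
$$

Appendix A provides an even $t$ and a $(t/2)\times t$ matrix $G$ of full row rank such that any block $B_0$ of $t$ columns satisfies

$$
H(B_0\mid B_0G^T,Y)\le\varepsilon tN/4. \tag{10}
$$

By subadditivity over the $k=h/t$ blocks and the rows of $G$, some row $\gamma$ satisfies

$$
\frac1kH(C_\gamma\mid Y)\ge\frac2hH(B_S\mid Y)-\frac{\varepsilon N}2 .
$$

We have $2m\ge r\alpha_*-2$ and $H(B_S\mid Y)\le hN$. Lemma 2 and Eqs. (6) and (7) now give Eq. (8) with error at most $(3+\varepsilon r/2)N+o(N)$. Take $r>6/\varepsilon$. ∎

**Proposition 4.** *If $\limsup p/N<\alpha_*$, then $H(\Xi\mid\bar K)=o(N^2)$.*

*Proof.* Fix $\alpha'$ strictly between $\limsup p/N$ and $\alpha_*$, and fix $\varepsilon,\Gamma>0$. In Lemma 3, choose $\theta$ so small that $\alpha_*(1-e^{-\Gamma h/N})\ge\alpha'\Gamma h/N$. Then

$$
1-\omega+\omega e^{-\Gamma h/N}\le e^{-\Gamma\alpha'r/N}. \tag{11}
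$$

We claim that, for all $M\le N$ and $p\le\alpha_*N$,

$$
F(M,p)\le\varepsilon N(N+M)+\alpha_*N^2e^{\Gamma(p-\alpha'M)/N}.
$$

If $p\le\varepsilon N$ or $p\ge\alpha'M$, this follows from $F\le Mp$. Otherwise $p\le\alpha_*(M-r)$ for large $N$, and it follows by induction on $M$ from Eqs. (8) and (11). Now use Eq. (5), let $N\to\infty$, and then let $\varepsilon\to0$ and $\Gamma\to\infty$. ∎

### 3.3 Rigidity of the Compatible Patterns

Proposition 4 still allows $2^{o(N^2)}$ unrelated solutions. We exclude them by an algebraic argument.

Choose a divisor $q_0$ of $q$ that is $4$ or an odd prime, and put $R=\mathbb Z_{q_0}$. On $R^{2p}$, define

$$
[(x,x'),(y,y')]=\langle x,y\rangle-\langle x',y'\rangle .
$$

A subgroup on which this form vanishes is called *isotropic*. If $B'$ is compatible with $B$ and $w_i=(b_i,b_i')$, Eq. (4) gives

$$
[w_i-w_k,\,w_j-w_k]=0\qquad\text{for all }i,j,k. \tag{12}
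$$

For a signed permutation matrix $\Pi$, let $\mathcal G_\Pi=\{(x,\Pi x):x\in R^p\}$. Let $\pi$ be the corresponding affine symmetry of $\{0,1\}^p$, in which a minus sign complements a coordinate. Applying $\pi$ to all rows of $B$ gives an equivalent matrix. We measure the distance of a subgroup $\Lambda$ from these symmetries by

$$
\delta(\Lambda)=\min_\Pi\log\frac{|\Lambda|}{|\Lambda\cap\mathcal G_\Pi|}.
$$

**Lemma 5.** *Every coset of an isotropic subgroup $\Lambda\subset R^{2p}$ contains at most $2^{p-c\delta(\Lambda)}$ binary points, where $c>0$ depends only on $q_0$.*

The proof is in Appendix B. Aaronson and Nguyen [10] studied the analogous question for real orthogonal matrices that preserve an inverse-polynomial fraction of the cube.

**Proposition 6.** *Let $\alpha<\alpha_*$, and draw $B'$ uniformly from the matrices compatible with $B$. W.h.p. $B'$ differs from an equivalent of $B$ in $o(N^2)$ entries.*

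*Proof.* We first make two rows nearly independent by conditioning, as in the pinning lemma [11]. The pairs $(B,\bar K)$ and $(B',\bar K)$ have the same law, and the $w_i$ are exchangeable. Thus

$$
\Phi(k)=H(w_1,\dots,w_k)-kp=H(b'_1,\dots,b'_k\mid b_1,\dots,b_k)
$$

is concave and nonnegative. Fix $\beta>0$ with $\alpha<(1-3\beta)\alpha_*$. Proposition 4, applied to the first $k$ spins, gives $\Phi(k)=o(N^2)$ uniformly for $(1-3\beta)N\le k\le N$.

By concavity, the increments of $\Phi$ are $o(N)$ on the middle third of this interval. Some second difference there is therefore $o(1)$. So, for some $k\le(1-\beta)N$ and $\mathcal F=(w_1,\dots,w_k)$,

$$
H(w_{k+1}\mid\mathcal F)=p+o(N),\qquad I(w_{k+1};w_{k+2}\mid\mathcal F)=o(1). \tag{13}
$$

Next we construct an isotropic subgroup, following the argument of Ben-Sasson and Zewi for nearly dual sets [12]. Given $\mathcal F$, let $v,\tilde v$ be independent copies of $w_{k+1}-w_1$, and put $\tau^2=\Pr([v,\tilde v]\ne0\mid\mathcal F)$. Equations (12) and (13) and Pinsker's inequality give $\mathbb E\tau^2=o(1)$.

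Call a value of $v$ good if it is orthogonal to $\tilde v$ with probability at least $1-\tau$. The good values have mass at least $1-\tau$. Let $V$ be the group they generate, so that $H(v\bmod V\mid\mathcal F)=o(N)$.

The group $V$ is generated by at most $2p\log q_0$ good values. The product of $v$ with each generator vanishes with probability at least $1-\tau$. These products determine $v$ modulo $V^\perp$, so $H(v\bmod V^\perp\mid\mathcal F)=o(N)$ as well. The isotropic group $\Lambda=V\cap V^\perp$ therefore satisfies

$$
H(v\bmod\Lambda\mid\mathcal F)=o(N).
$$

Lemma 5 gives $H(v\mid\mathcal F)\le p-c\,\mathbb E\delta(\Lambda)+o(N)$. By Eq. (13), $\mathbb E\delta(\Lambda)=o(N)$. Choose a minimizing $\Pi$ as a function of $\mathcal F$. Then $H(v\bmod\mathcal G_\Pi\mid\mathcal F)=o(N)$.

Since $q_0\ge3$, this class determines $d=b'_{k+1}-\pi(b_{k+1})\in\{0,\pm1\}^p$. Given $d$, at most $2^{p-|d|}$ values of $w_{k+1}$ remain. Equation (13) thus forces $\mathbb E|d|=o(N)$. The same $\pi$ works for every row after the $k$th.

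By exchangeability, any fixed set of at most $\beta N$ rows can be matched with $o(N^2)$ expected errors. Split the rows into $O(1)$ sets $I_1,I_2,\dots$ of sizes between $\beta N/4$ and $\beta N/2$, and let $\pi_j$ match $I_1\cup I_j$. By Hoeffding's inequality, w.h.p. the columns of $B$ and their complements are at mutual distances at least $|I_1|/4$ on $I_1$. Hence each $\pi_j$ agrees with $\pi_2$ in all but $o(N)$ output coordinates. So $\pi_2$ matches the whole matrix with $o(N^2)$ errors. ∎

The remaining errors are removed by the following statement, proved in Appendix C.

**Proposition 7.** *Let $\alpha<\alpha_*$, and fix any sequence $\eta=\eta_N\to0$. W.h.p. every compatible matrix that differs from $B$ in at most $\eta^2N^2$ entries is equivalent to $B$.*

### 3.4 Critical Loading Rate

**Theorem.** *Fix $Q\ge1$ and $\alpha>0$. Let the patterns be independent and uniform with $p/N\to\alpha$, and define $q$ and $\alpha_*$ by Eq. (1).*

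1. *If $\alpha<\alpha_*$, then w.h.p. $\bar K$ determines the patterns.*
2. *If $\alpha>\alpha_*$, then w.h.p. there are at least $2^{cN^2}$ inequivalent compatible matrices.*
3. *If $q\ge4$ and $\alpha>\alpha_*$, then $I(\xi^1;\bar K)=o(N)$. For any list of $2^{o(N)}$ sign vectors $\sigma$ computed from $\bar K$, the largest overlap $|\langle\sigma,\xi^1\rangle|/N$ tends to zero in probability.*

*Proof.* (1) By Propositions 6 and 7, a uniformly drawn compatible matrix is w.h.p. equivalent to $\Xi$. It remains to exclude classes of small posterior weight.

An equivalence class is a multiset of $p$ out of the $2^{N-1}$ pairs $\pm\xi$. Call it simple if it has no repetition. Simple classes all have size $2^pp!$, and they form a fraction $1-o(1)$ of the classes and of the matrices.

If the class of $\Xi$ is simple and shares its residues with another simple class, the draw leaves it with probability at least $1/2$. Hence all but a fraction $o(1)$ of the simple classes share their residues with no other simple class. Each non-simple class is compatible with at most one of these, which proves the claim.

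(2) By Eq. (3), $\bar K$ takes at most $(p+1)^N$ times as many values as $Y$. The symmetric matrix $Y$ takes at most $q^{N(N+1)/2}$ values.

If $q\in\{2,3\}$ and $\alpha<1$, we use a better count. Choose a $p$-dimensional space containing the columns of $Y$, and then a symmetric $p\times p$ matrix. This gives at most $q^{Np-p^2/2+O(N)}$ values, and $L(\alpha-\alpha^2/2)<\alpha$ precisely when $\alpha>2-2/L$.

In every case, $\alpha>\alpha_*$ leaves at most $2^{Np-3cN^2}$ values of $\bar K$. So w.h.p. there are at least $2^{2cN^2}$ compatible matrices. A class contains at most $2^pp!=2^{o(N^2)}$ of them.

(3) Fix $0<\alpha_0<\alpha_*$, and put $p_0=\lfloor\alpha_0N\rfloor$. By Proposition 4,

$$
H(\bar K\mid\xi^{p_0+1},\dots,\xi^p)=\alpha_0N^2-o(N^2).
$$

The count above gives $H(\bar K)\le\alpha_*N^2+o(N^2)$. By independence and symmetry of the patterns,

$$
(p-p_0)\,I(\xi^1;\bar K)\le(\alpha_*-\alpha_0)N^2+o(N^2).
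$$

Letting $\alpha_0\uparrow\alpha_*$ proves the first assertion. If $\xi^1$ were independent of the list, an overlap above $\varepsilon$ would have probability at most $2^{o(N)}e^{-\varepsilon^2N/2}$. By the data-processing inequality, its true probability is $O\big((I(\xi^1;\bar K)+1)/(\varepsilon^2N)\big)=o(1)$. ∎

**Corollary.** *Suppose that the step in Eq. (2) is an integer multiple of a fixed $Q_0$ with $\alpha<\alpha_*(Q_0)$. Then w.h.p. the discretization errors alone determine the patterns. If the step is a power of two tending to infinity, this holds for every fixed $\alpha$.*

Indeed, the errors determine $K\bmod Q_0$.

## 4. Discussion

For binary words, the theorem gives the following values.

| Number of lowest bits | 1 | 2 | 3 | 4 | 5 | 8 |
|---|---|---|---|---|---|---|
| $\alpha_*$ | 0 | 0 | 0 | 1 | 3/2 | 3 |

The three zeros have simple explanations. The lowest bit is the parity of $p$. The second stores only the product $\zeta_i=\prod_\mu\xi_i^\mu$, because $K_{ij}\equiv p-1+\zeta_i\zeta_j\pmod4$. The third gives a Gram matrix over $\mathbb F_2$, which is unchanged by orthogonal mixing of the columns. The fourth bit breaks this symmetry, and the capacity jumps to $1$.

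For odd $Q\ge5$, the threshold is $Np\sim\binom N2\log Q$, so asymptotically every stored bit holds one bit of the patterns. For $Q=3$, the threshold $0.738$ lies strictly below the corresponding value $0.792$, because the Gram matrix has deficient rank.

The retained bits can behave differently. Suppose that $p\equiv1\pmod4$ and that the step in Eq. (2) is a multiple of $4$. Put $K^+_{ij}=K_{ij}+\zeta_i\zeta_j$, so that $K_{ij}^+\equiv2\pmod4$. No rounding threshold separates $K^+_{ij}-1$ from $K^+_{ij}+1$. The discretized coupling is thus a function of $K^+_{ij}$, which is unchanged when $\xi^1$ is replaced by $\zeta$. The retained bits then cannot distinguish a pattern from the product of all patterns. Van Hemmen *et al.* [13] noted a related spectral degeneracy for clipped synapses.

The theorem concerns identification by an unrestricted decoder. It says nothing about retrieval by spin dynamics, and it does not conflict with a Gaussian description of the free energy. It also leaves the point $\alpha=\alpha_*$ open.

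For truncation without saturation, the error is equivalent to the residue, so the threshold for the error is sharp. The rule of Ref. [1] rounds away from zero and saturates, so its error contains more than the residue. For that rule, the corollary gives only a sufficient condition.

## 5. Conclusion

For every fixed modulus, we determined the loading rate up to which the residues of Hebbian couplings identify independent uniform patterns. Four low-order bits suffice for all $\alpha<1$, and each further bit adds $1/2$ to the threshold. We have not determined the threshold for a fixed number of leading bits, or whether the residues can be decoded efficiently.

## Appendix A: Derivation of the Block Estimate for $q=3$

We prove Eq. (10). Put $\varepsilon_1=\varepsilon/12$ and $\lambda=\log(4/3)=(1-\alpha_*)L<1$.

**Choice of $G$.** We construct a subspace $V\subset\mathbb F_3^t$ of dimension $t/2$ such that, for uniform $x\in\{0,1\}^t$ and every subspace $W\subset V$,

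$$
\varphi(W):=H(x\mid x\bmod W)-\lambda\dim W\le\varepsilon_1t. \tag{A1}
$$

Let $t=2n$ with $n$ a large prime, and let $\mathcal R=\mathbb F_3[T]/(T^n-1)$. Apart from $T-1$, the irreducible factors of $T^n-1$ have degree at least $\log_3n$. So $\mathcal R$ has $2^{o(n)}$ ideals. For uniform $\phi\in\mathcal R$ and an ideal $I$, put $W_I=\{(u,\phi u):u\in I\}$. Our space is the double circulant code $V=W_{\mathcal R}$.

If $u$ generates the ideal $I'$, then $\phi u$ is uniform on $I'$. Applying (F2) to both halves gives, for every $x$,

$$
\mathbb E_\phi\big|(x+W_I)\cap\{0,1\}^t\big|\le\sum_{I'\subset I}2^{\dim I'}(2/3)^{\dim I'}\le2^{\lambda\dim I+o(n)}.
$$

Divide by $2^{\lambda\dim I}$, average over $x$, and sum over $I$. By Jensen's inequality, some $\phi$ has $\varphi(W_I)\le o(n)$ for all $I$ simultaneously.

Submodularity of entropy gives

$$
\varphi(W+W')+\varphi(W\cap W')\ge\varphi(W)+\varphi(W').
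$$

The maximizers of $\varphi$ within $V$ are therefore closed under sums. The largest one is invariant under the simultaneous cyclic shift of both halves, so it is some $W_I$. This proves Eq. (A1). Let $G$ be a $(t/2)\times t$ matrix with kernel $V$.

**A spanning probability.** Write $B=(B_0,B_1)$. For $k\le t$ and a fixed $M\times k$ matrix $D$ of rank $k$, we claim that

$$
\Pr(D=B_1T_1\text{ for some }T_1)\le2^{-\lambda kM+o(N)}. \tag{A2}
$$

Such a $T_1$ has rank $k$. Suppose that its rows occurring at least $\sqrt N$ times span a space $U$ of dimension $k'$. There are at most $3^{k'p}2^{o(N)}$ such matrices.

For one row of $B_1$, first expose the entries that multiply rows of $T_1$ outside $U$. By (F2), the product is correct modulo $U$ with probability at most $2^{-(k-k')}$. By (F1), it is then exactly correct with probability at most $3^{-k'}+o(1/N)$.

The union bound for this $k'$ is therefore $3^{-k'(M-p)}2^{-(k-k')M+o(N)}$. Since $p\le\alpha_*M$ and $\lambda<1$, Eq. (A2) follows.

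**A short list for $B_0$.** Call a binary $M\times t$ matrix $Z$ regular if, for every $W\subset V$, at most $2^{(\lambda\dim W+2\varepsilon_1t)M}$ binary matrices agree with it row by row modulo $W$. By Eq. (A1) and the law of large numbers, $B_0$ is regular w.h.p.

List all regular $Z$ with $ZG^T=B_0G^T$ whose columns lie in the column space of $Y$. This space lies in that of $B$, with equality when $B$ has full column rank. So the list contains $B_0$ w.h.p., and every listed $Z$ has the form $B_0T_0+B_1T_1$.

Condition on $B_0$. Fix $T_0$ and the row space $W'$ of $Z-B_0T_0$, for which there are $O(1)$ choices. The rows of $Z$ are then determined modulo $V\cap W'$. This leaves at most $2^{(\lambda\dim W'+2\varepsilon_1t)M}$ regular candidates. Apply Eq. (A2) to $\dim W'$ independent columns of $Z-B_0T_0$. The expected length of the list is at most $2^{2\varepsilon_1tN+o(N)}$, so

$$
H(B_0\mid B_0G^T,Y)\le2\varepsilon_1tN+o(N).
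$$

This implies Eq. (10) for large $N$.

## Appendix B: Derivation of the Bound for Isotropic Subgroups

We prove Lemma 5. Suppose that a coset of $\Lambda$ contains $2^{p-\kappa}$ binary points. Isotropy gives $|\Lambda|\le q_0^p$, so $\kappa\ge0$ by (F2). We must show that $\delta(\Lambda)=O(\kappa)$. Throughout this appendix, $O(\kappa)$ means at most $C\kappa$, with $C$ depending only on $q_0$.

Let $\ell$ be the prime dividing $q_0$. By (F2), $\Lambda$ has a free subgroup of rank $k\in[p-\kappa,p]$ and index at most $q_0^\kappa$. Pass to the coset of this subgroup that contains the most of our points. On it, $k$ coordinates $y_1,\dots,y_k$ are free, and the others are affine functions $f_\nu(y)$. The set

$$
\mathcal E=\{y\in\{0,1\}^k:f_\nu(y)\in\{0,1\}\text{ for all }\nu\}
$$

has density at least $2^{-O(\kappa)}$. We shrink it twice while keeping a bound of this form.

**Reduction to two unit coefficients.** Take a maximal family of $t$ functions $f_\nu$ whose coefficient matrix is invertible on each of three disjoint $t$-element coordinate sets $I_1,I_2,I_3$. We use Fourier inversion and Hölder's inequality over these three sets, as in Halász [14]. For uniform binary $y$, each joint value of the family has probability at most $\chi^t$, where

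$$
\chi=\frac1{q_0}\sum_{j=0}^{q_0-1}|\cos(\pi j/q_0)|^3<\frac12 .
$$

Thus $\mathcal E$ has density at most $(2\chi)^t$, and $t=O(\kappa)$. Shrink $\mathcal E$ by fixing these $t$ functions and $3t$ coordinates at their most common joint value.

Take another $f_\nu$. For each $a\in\{1,2,3\}$, subtract the combination of the family that cancels its coefficients on $I_a$. Suppose that all three remainders had at least three unit coefficients outside $I_1\cup I_2\cup I_3$. We could then choose three distinct new pivots and enlarge the family, contrary to maximality. Hence every $f_\nu$ agrees on $\mathcal E$ with an affine function having at most two unit coefficients.

**Reduction to one unit coefficient.** Among these new functions with exactly two unit coefficients, take a maximal family whose coordinate pairs are disjoint. Let its size be $t'$. All its members are binary with probability at most $(3/4)^{t'}$, for the following reasons.

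- If $q_0$ is an odd prime, the members are independent. None is always binary, since $\{0,1\}$ is invariant under no nonzero translation.
- If $q_0=4$, the second binary digit of each member is $y_iy_j$ plus an affine function over $\mathbb F_2$. A sum of $n$ such digits has bias at most $2^{-n}$. All digits therefore vanish with probability at most $2^{-t'}\sum_n\binom{t'}n2^{-n}=(3/4)^{t'}$.

So $t'=O(\kappa)$, and we fix these $2t'$ coordinates too. Each $f_\nu$ now depends modulo $\ell$ on at most one coordinate. Being binary on $\mathcal E$, it equals $0$, $1$, $y_j$, or $1-y_j$ there.

**Use of isotropy.** The surviving points have the form $a+\sum_jy_jv_j$ with $y\in\mathcal E$. Here the $v_j\in\{0,\pm1\}^{2p}$ are nonzero and have disjoint supports.

By (F2), the group $V\subset R^k$ generated by $\mathcal E-\mathcal E$ has index $2^{O(\kappa)}$. By isotropy, the diagonal matrix with entries $[v_j,v_j]$ maps $V$ into $V^\perp$, which has order $2^{O(\kappa)}$. Its image on all of $R^k$ thus has order $2^{O(\kappa)}$. Consequently, $[v_j,v_j]=0$ for at least $p-O(\kappa)$ indices.

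Each such $v_j$ has at least two nonzero entries. There are only $2p$ coordinates, so all but $O(\kappa)$ of these vectors have exactly two. Since $2\ne0$ in $R$, the two entries lie in different halves. These $v_j$ therefore belong to a common $\mathcal G_\Pi$.

Restricting $V$ to the vectors supported on these indices gives $|\Lambda\cap\mathcal G_\Pi|\ge q_0^p2^{-O(\kappa)}$. Hence $\delta(\Lambda)=O(\kappa)$. ∎

## Appendix C: Derivation of Local Uniqueness

We prove Proposition 7, and may assume that $\eta\ge1/\log N$. For a compatible $B'$, put $d_i=b_i'-b_i$. For a set $J$ of rows, let $U_J\subset R^p$ be generated by the differences $d_i-d_j$ with $i,j\in J$. Write $\mathcal G=\{(x,x):x\in R^p\}$. We first establish three properties of $B$ that hold w.h.p.

**(a)** *Every compatible $B'$ with at most $\eta^2N^2$ changed entries has $|U_{[N]}|\le2^{\eta N}$.*

Fix a difference matrix that violates this bound. A greedy choice gives $J$ with $|J|\le\eta N+2$ and $|U_J|>2^{\eta N}$. Given the rows in $J$, Eq. (12) prescribes $\langle b_i,d_j-d_k\rangle$ for all $i\notin J$ and $j,k\in J$. Each such $b_i$ must thus lie in a prescribed coset of $U_J^\perp$. By (F2), the total probability is at most $2^{-c\eta N^2}$. There are only $2^{O(\eta^2\log(1/\eta)N^2)}$ difference matrices.

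**(b)** *For every nonzero $d\in\{0,\pm1\}^p$, no value of $\langle b_i,d\rangle\bmod q$ is shared by $(1-\eta)N$ or more rows.*

There are $2^{o(N)}$ vectors with $|d|\le2\sqrt N$, and each fails with probability at most $2^{-N+o(N)}$. By (F1), the others contribute at most $3^pq^{-N}2^{o(N)}$. This tends to zero because $\alpha<\alpha_*\le L/2$.

For the third property, choose a set $J$ of $k+1$ rows, where $1\le k\le\eta N$. Change at most $7\eta N$ entries in each of them to obtain $b_j'$. Let $W$ be generated by the differences of the $w_j=(b_j,b_j')$, $j\in J$. If $W$ is isotropic, then so is

$$
\Lambda=W+(\mathcal G\cap W^\perp). \tag{C1}
$$

**(c)** *For every such choice with $W$ isotropic and $\delta(\Lambda)\ge k/2$, fewer than $(1-\eta)N$ rows of $B$ are first halves of binary points in the coset $w_j+\Lambda$, $j\in J$.*

There are $2^{o(kN)}$ choices, uniformly in $k$. Given the rows in $J$, Lemma 5 shows that each other row qualifies with probability at most $2^{-ck/2}$, independently. The union bound is $\sum_{k\ge1}2^{o(kN)-ckN/4}=o(1)$.

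Now assume (a)–(c), and let $B'$ be as in the proposition. Let $I$ be the set of rows with at most $\eta N$ changes. Then $|I|\ge(1-\eta)N$, and $\rho:=\log|U_I|\le\eta N$ by (a). We keep $I$ fixed and reduce $\rho$ by relabeling $B'$.

If $\rho>0$, choose $J\subset I$ with $U_J=U_I$ and $|J|=k+1$, where $1\le k\le\rho$. For $i\in I$ and $j\in J$, the vector $w_i-w_j$ lies in $W+\mathcal G$. By Eq. (12), it also lies in $W^\perp$, and $W\subset W^\perp$. It therefore lies in the group $\Lambda$ of Eq. (C1). By (c), some $\Pi$ satisfies

$$
|\Lambda|/|\Lambda\cap\mathcal G_\Pi|<2^{\rho/2}.
$$

Replace every $b_i'$ by $\pi^{-1}(b_i')$. This preserves compatibility and reduces $\rho$ to less than $\rho/2$.

This relabeling changes few columns. The subgroup $\mathcal G\cap W^\perp$ has index $2^\rho$ in $\mathcal G$, so $\mathcal G\cap\mathcal G_\Pi$ has index at most $2^{3\rho/2}$. If $\Pi$ moves or negates $n$ basis vectors, its cycle decomposition shows that this index is at least $2^{n/2}$. Hence at most $3\rho$ columns change.

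Over all repetitions, each row thus gains at most $6\eta N$ further changes, and (c) remains applicable. We end with $\rho=0$, so that $d_i$ is the same for all $i\in I$. A nonzero entry of this common vector would make a column of $B$ constant on $I$, contrary to (b). Hence $b_i'=b_i$ on $I$.

Finally, let $j\notin I$. Equation (4) gives $\langle d_j,b_i-b_k\rangle\equiv0\pmod q$ for all $i,k\in I$. By (b), $d_j=0$. The relabeled $B'$ equals $B$. ∎
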